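# LIE BRACKETS ALONG EXTREMALS AND THE EQUIVALENCE OF SMOOTH CONTROL SYSTEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We consider a $C^\infty$ control-affine system that satisfies the Lie algebra rank condition, with a compact convex control set and a Lagrangian that is convex in the control and bounded below by a positive constant. We prove that, if a forward complete lift of the system inherits its Lie bracket relations along the locally optimal normal extremals from one point, then it inherits them along all trajectories from that point. Drift, singular arcs, chattering and abnormal minimizers are allowed. For complete systems on simply connected manifolds, with zero interior to the control set or with jointly recurrent drifts, this gives a $C^\infty$ counterpart of the Nagano–Sussmann equivalence theorem. It also solves the sub-Riemannian version of Ambrose's problem, for complete simply connected manifolds with compatible affine connections.

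## §1. Introduction.

A real analytic control system that satisfies the rank condition is determined locally by the linear relations among its Lie brackets at one point, and globally if it is complete and its state space is simply connected ([11], [8], [16]). This explains why optimality conditions, such as those obtained from envelopes in [17], can be written in terms of brackets. For $C^\infty$ systems one point is not enough. The purpose of this paper is to show that *the extremals issuing from one point* can take its place.

Let $M$ be a connected manifold of dimension $n\ge1$, and consider the system
$$\dot x=f_u(x)=\sum_{i=1}^m u_if_i(x)\ ,\quad x\in M\ ,\quad u\in U\ ,\tag{1.1}$$
with cost $\int L(x,u)\,dt$. A *lift* of (1.1) consists of a manifold $Q$, a smooth map $\pi:Q\to M$, and smooth vector fields $F_i$ on $Q$ that are $\pi$-related to the $f_i$. We write $F_u=\sum u_iF_i$, fix $\bar z\in Q$, and let $p=\pi(\bar z)$. We assume:

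**(H1)** The $f_i$ are smooth, and the Lie algebra they generate has rank $n$ at every point (the *rank condition*). The set $U$ is compact and convex, and its linear span is $\mathbb R^m$.

**(H2)** $L$ and $\partial L/\partial x$ are continuous on $M\times U$, $L$ is convex in $u$, and $L\ge1$.

**(H3)** For every measurable control $w:[0,T]\to U$, the solution of $\dot z=F_{w(t)}(z)$, $z(0)=\bar z$, exists on $[0,T]$.

The solution in (H3) is the *lift* of the trajectory of (1.1) that starts at $p$ and corresponds to $w$. The minimum time problem for $\dot x=f+ug$, $|u|\le1$, is the case $U=\{1\}\times[-1,1]$, $L\equiv1$.

We call $z\in Q$ *flat* if every Lie bracket relation satisfied by the $f_i$ at $\pi(z)$ is satisfied by the $F_i$ at $z$. Equivalently, the Lie algebra $\mathrm{Lie}(F)$ generated by the $F_i$ has rank exactly $n$ at $z$. The flat points form a closed set.

**Theorem 1.1.** *Assume (H1)–(H3). Let $\Gamma_0$ consist of $\bar z$ and of all points on the lifts of the locally optimal normal extremals of (1.1) that start at $p$. Suppose that every point of $\Gamma_0$ is flat. Then:*

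*(a) every point reachable from $\bar z$ belongs to the closure of $\Gamma_0$, and is therefore flat;*

*(b) for each $q\in M$, the terminal point of the lift is a locally constant function on the space of trajectory-control pairs that go from $p$ to $q$.*

(Here "smooth" means $C^\infty$. A *Lie bracket relation* at a point is a linear combination, with constant coefficients, of the vector fields and their iterated brackets, that vanishes at that point. Two trajectory-control pairs are close if their durations are close and their trajectories are uniformly close. A pair is *locally optimal* if no sufficiently close pair with the same endpoints costs less. It is a *normal extremal* if there is a solution $\lambda$ of the adjoint equation such that, almost everywhere, the control minimizes $H=\langle\lambda,f_u(x)\rangle+L(x,u)$ over $U$ and the minimum is $0$.)

Local optimality cannot be replaced by global optimality in the hypothesis (Remark 2.3).

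We give two applications. Call a system *complete* if its trajectories exist for all times, for all initial points and all bounded measurable $\mathbb R^m$-valued controls. Call a vector field *recurrent* if every point lies in its own $\omega$-limit set.

**Theorem 1.2.** *Let $(f_i)$ and $(f_i')$ be complete systems on simply connected $n$-manifolds $M$ and $M'$, satisfying (H1) with the same $U$, and let $L$ satisfy (H2). Assume that $(f_{\bar u},f'_{\bar u})$ is recurrent on $M\times M'$ for some $\bar u$ in the relative interior of $U$. For $p\in M$ and $p'\in M'$ the following are equivalent:*

*(i) there is a diffeomorphism $M\to M'$ that takes $p$ to $p'$ and each $f_i$ to $f_i'$;*

*(ii) whenever $\gamma$ is a locally optimal normal extremal from $p$, possibly of zero duration, and $\gamma'$ is the trajectory from $p'$ with the same control, every Lie bracket relation of the $f_i$ at $\gamma(t)$ holds for the $f_i'$ at $\gamma'(t)$.*

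(The recurrence assumption is automatic if $0$ is interior to $U$. It also holds if $M$, $M'$ are compact and $f_{\bar u}$, $f'_{\bar u}$ are Killing fields for some Riemannian metrics.)

In the sub-Riemannian case we do not need relations of all orders.

**Theorem 1.3.** *Let $M$, $M'$ be complete simply connected sub-Riemannian manifolds, with bracket-generating distributions $\mathcal D$, $\mathcal D'$. Let $\nabla$, $\nabla'$ be affine connections whose parallel transports preserve the distributions and their metrics. Let $I_0:T_pM\to T_{p'}M'$ be a linear isomorphism that maps $\mathcal D_p$ isometrically onto $\mathcal D'_{p'}$. For each normal geodesic $\gamma$ from $p$, define a curve $\gamma'$ from $p'$ and maps $I_t:T_{\gamma(t)}M\to T_{\gamma'(t)}M'$ by requiring that $I_t$ be parallel and that $\dot\gamma'=I_t\dot\gamma$. Suppose that all these $I_t$ take the torsion and curvature of $\nabla$ to those of $\nabla'$. Then $I_0$ is the differential of an isometry from $M$ onto $M'$ that takes $\nabla$ to $\nabla'$.*

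For Riemannian manifolds and Levi-Civita connections, Theorem 1.3 is the problem raised by Ambrose in [3]. He proved the version with broken geodesics, which Hicks [7] extended to affine connections. Surfaces were treated by Hebda and Itoh (see [5] and the account in [4]), and generic metrics by Hebda [6]. Angulo [4] treated generic three-manifolds by following curves along the conjugate locus, much as one follows an envelope. A full solution was recently presented by Lytchak and Petrunin [10], who credit it to an AI system. We claim no novelty for the Riemannian case, nor for the use of rolling, on which [10] is also based. We know of no earlier form of Theorem 1.1, or of its two applications in the presence of drift or nonholonomic constraints.

The difficulty comes from envelopes. Where the extremals form a field, their lifts form a sheet over $M$. The field can fold, and a non-extremal trajectory that crosses the fold may leave the sheet and enter a part of $Q$ about which the hypothesis says nothing. The envelope theorem of [17] says that one extremal, followed by the envelope, costs as much as another. Part (b) of Theorem 1.1 implies that the lifts of these two trajectories end at the same point. But under (H1)–(H3) we cannot count on differentiable families of extremals. Nor do we have the usual Riemannian tools: an injectivity radius, finite-dimensional spaces of broken geodesics, or even the possibility of running a trajectory backwards.

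We therefore compare two quantities on the set reachable with cost at most $\ell$: the largest distance $\delta(\ell)$ to $\Gamma_0$, and a measure $\mu(\ell)$ of the failure of flatness. In §2 we bound $\mu$ by a $k$-fold integral of $\delta$, *for every $k$*. In §3 we sort the trajectories into polynomially many classes, by observing them at times that form a geometric progression counted from the terminal time. This leads in §4 to a bound $\delta(\ell)\le Cr^{-2A}\mu(\ell+2r)$, for all small $r$ and a *fixed* $A$. Taking $k>2A$ forces $\delta=0$. As in Theorem 2.2 of [17], the normal extremals end up giving information about the abnormal ones.

## §2. Lifts.

As in [17], flows act on points on the right, so that $t\to ze^{tZ}$ is an integral curve of $Z$. If $w$ is a control, then $|w|$ is its duration, $zw$ is the point to which it steers $z$, and $wv$ is $w$ followed by $v$. We write $J(w)$ for the cost of $w$ when the initial point is $p$.

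After rescaling the vector fields, we may assume that $U$ lies in the Euclidean unit ball. Let $d$ be the Carnot–Carathéodory distance on $M$, i.e. the infimum of the transfer times for $\dot x=f_u(x)$, $|u|\le1$. Let $B(x,s)$ be its open balls. By the Chow–Rashevskii theorem, $d$ induces the topology of $M$. Trajectories of (1.1) are $1$-Lipschitz for $d$.

We parametrize trajectories from their terminal points. For $s\ge0$, let $z_w(s)$ be the state of the lift at time $\max(|w|-s,0)$, and let $x_w(s)=\pi(z_w(s))$. The topology of §1 is given by the pseudometric
$$\big||w|-|w'|\big|+\sup_{s\ge0}d\big(x_w(s),x_{w'}(s)\big)\ .$$
We use the following standard consequence of convexity, weak compactness and (H3).

**(C)** *Every sequence of controls of bounded duration has a subsequence $w_k$ for which there is a control $w$ such that $|w_k|\to|w|$, $z_{w_k}\to z_w$ uniformly, and $J(w)\le\liminf J(w_k)$.*

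Embed $Q$ as a closed submanifold of some $\mathbb R^N$, and use the Euclidean norm to measure distances and tangent vectors in $Q$. Fix $\ell_*>1$. By (C), the set $\tilde K$ of points reachable from $\bar z$ in time at most $\ell_*+1$ is compact. Let $K=\pi(\tilde K)$, and let $b\ge1$ be the maximum of $L$ on $K\times U$. *The letter $C$ denotes constants that depend only on the data and on $\ell_*$.*

For $0\le\ell\le\ell_*+1$ let $R(\ell)=\{\bar zw:J(w)\le\ell\}$. Since $L\ge1$, we have $R(\ell)\subseteq\tilde K$, and
$$J(w)\le\ell\ ,\ \ 0\le s\le\ell\quad\Longrightarrow\quad z_w(s)\in R(\ell-s)\ .\tag{2.1}$$
Also,
$$z\in R(\ell)\ ,\ \ \ell+b|v|\le\ell_*+1\quad\Longrightarrow\quad zv\in R(\ell+b|v|)\ ,\tag{2.2}$$
because the total duration is at most $\ell_*+1$, so that $L\le b$ along the added arc. Finally, if $|v|\le1$ and the trajectories of $v$ from $z$ and $z'$ stay in $\tilde K$, then Gronwall's inequality gives
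$$C^{-1}|z-z'|\le|zv-z'v|\le C|z-z'|\ .\tag{2.3}$$

We now measure the failure of flatness. Near each point of $K$, some $n$ brackets of the $f_i$ form a frame. Using the dual coframes and a partition of unity, we find finitely many $E_c\in\mathrm{Lie}(F)$, with projections $e_c$, and smooth $1$-forms $\alpha_c$ on $M$, such that $\sum_c\alpha_c\otimes e_c$ is the identity over an open set $\Omega\supseteq K$. On $Q_0=\pi^{-1}(\Omega)$ put
$$\theta(V)=V-\sum_c\alpha_c(d\pi V)E_c\ .\tag{2.4}$$
Call $V$ *vertical* if $d\pi V=0$. Then $\theta(V)$ is always vertical, and $\theta(V)=V$ if $V$ is vertical. We regard $\theta$ as an $N$-tuple of $1$-forms, and take its Lie derivatives $\mathcal L_{F_i}\theta$ componentwise.

Let $\mathcal V$ be the set of vertical vector fields in the $C^\infty(Q_0)$-module generated by $\mathrm{Lie}(F)$. Let $\mathcal I$ be the ideal of $C^\infty(Q_0)$ generated by the functions $Z\chi$, with $Z\in\mathcal V$ and $\chi$ smooth. At a flat point $z$, the map $d\pi$ is injective on $\mathrm{Lie}(F)(z)$. So *the members of $\mathcal I$ vanish at flat points*. Since $F_i$ is $\pi$-related to $f_i$, we have $[F_i,\mathcal V]\subseteq\mathcal V$. The identity $F_iZ\chi=[F_i,Z]\chi+ZF_i\chi$ then shows that
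$$F_i\mathcal I\subseteq\mathcal I\ .\tag{2.5}$$
If $E\in\mathrm{Lie}(F)$, then $\theta(E)\in\mathcal V$. Hence $\mathcal I$ contains the components of $\theta(E)$ and of $(\mathcal L_{F_i}\theta)(E)=F_i(\theta(E))-\theta([F_i,E])$.

Let $\Gamma$ be the closure of $\Gamma_0$, and define
$$\kappa=\sum_i|\theta(F_i)|+\sum_{i,c}|(\mathcal L_{F_i}\theta)(E_c)|\ ,$$
$$\mu(\ell)=\sup_{z\in R(\ell)}\kappa(z)\ ,\qquad\delta(\ell)=\sup_{z\in R(\ell)}\operatorname{dist}(z,\Gamma)\ .$$
The functions $\mu$ and $\delta$ are bounded and nondecreasing on $[0,\ell_*+1]$.

**Lemma 2.1.** *Let $\zeta:[0,T]\to\tilde K$, $T\le1$, be a trajectory of the lifted system for a piecewise constant control. Let $V(t)$ be the image of a tangent vector $V(0)$ at $\zeta(0)$ under the corresponding flow. Then*
$$|\theta(V(T))|\le C\Big(|\theta(V(0))|+|V(0)|\max_t\kappa(\zeta(t))\Big)\ .$$

PROOF. We have $|V(t)|\le C|V(0)|$. On an interval where the control equals $u$, the derivative of $\theta(V)$ is $(\mathcal L_{F_u}\theta)(V)$. Substituting $V=\theta(V)+\sum\alpha_c(d\pi V)E_c$, we bound this derivative by $C|\theta(V)|+C\kappa|V|$. Now apply Gronwall's inequality. $\square$

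The next lemma is the only estimate that uses the hypothesis of Theorem 1.1.

**Lemma 2.2.** *Suppose that the points of $\Gamma_0$ are flat. Then for every integer $k\ge1$ there is a constant $C_k$ such that*
$$\mu(\ell)\le C_k\int_0^\ell s^{k-1}\delta(\ell-s)\,ds\ ,\qquad0\le\ell\le\ell_*+1\ .\tag{2.6}$$

PROOF. Every $\psi\in\mathcal I$ vanishes on $\Gamma\cap Q_0$, and is bounded and Lipschitz on a compact neighborhood of $\tilde K$ in $Q_0$. Therefore $|\psi|\le C_\psi\operatorname{dist}(\cdot,\Gamma)$ on $\tilde K$.

Let $J(w)\le\ell$, let $T=|w|$, and let $\zeta$ be the lift. By (2.5), all the derivatives $F_{i_j}\cdots F_{i_1}\psi$ belong to $\mathcal I$, so they vanish at $\bar z$. Applying the fundamental theorem of calculus $k$ times, we get
$$\psi(\bar zw)=\sum_{i_1,\dots,i_k}\ \int_{0\le t_k\le\dots\le t_1\le T}w_{i_1}(t_1)\cdots w_{i_k}(t_k)\,(F_{i_k}\cdots F_{i_1}\psi)(\zeta(t_k))\,dt\ .$$
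Put $s=T-t_k$. By (2.1), the integrand is bounded by a constant times $\delta(\ell-s)$. Integration over $t_1,\dots,t_{k-1}$ contributes $s^{k-1}/(k-1)!$. Since $T\le\ell$, and $\kappa$ is bounded by a finite sum of functions $|\psi|$ with $\psi\in\mathcal I$, we obtain (2.6). $\square$

**Remark 2.3.** Consider the minimum time problem for $\dot x_1=1$, $\dot x_2=u$, $|u|\le1$, on $(\mathbb R/2\pi\mathbb Z)\times\mathbb R$. Take $Q=\mathbb R^3$, $\bar z=0$, $\pi(z)=(z_1\bmod2\pi,z_2)$, and
$$F_1=\partial_1\ ,\qquad F_2=\partial_2+\chi(z_1,z_2)\partial_3\ ,$$
where $\chi\ne0$ is smooth and supported in a small disc about $(3\pi,0)$. The lifts of the globally optimal trajectories stay in the set $z_1<|z_2|+2\pi$, which consists of flat points. But there are reachable points where $\partial_1\chi\ne0$, and these are not flat. So globally optimal trajectories do not suffice in Theorem 1.1. If instead $\chi$ is supported in $z_1<0$, then the hypothesis of the theorem holds, but flatness does not extend from the reachable set to the orbit. $\square$

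## §3. Itineraries.

We need two published results. The first is Krener's theorem [9].

**(K)** *If a family of smooth vector fields on an $n$-manifold satisfies the rank condition at $x$, then for each $\tau>0$ there are members $X_1,\dots,X_n$ such that $t\to xe^{t_1X_1}\cdots e^{t_nX_n}$ has rank $n$ at some point of $(0,\tau)^n$.*

Since $U$ spans $\mathbb R^m$, this applies to $\{f_u:u\in U\}$. The second result is due to Nagel, Stein and Wainger [12]. For the form used here, see Theorem 7.1 and §7.1.1 of [14]. Volume refers to any smooth positive density.

**(NSW)** *There is $\bar s\in(0,1]$ such that the following hold, with constants independent of $x\in K$ and $s\in(0,\bar s]$.*

*1. $\operatorname{vol}B(x,2s)\le C\operatorname{vol}B(x,s)$.*

*2. There is a diffeomorphism $\Phi_{x,s}$ from the open unit ball $\mathbb B\subseteq\mathbb R^n$ onto a neighborhood of $x$, with $\Phi_{x,s}(0)=x$, such that the fields $Y_i=\Phi_{x,s}^*(sf_i)$ are bounded in $C^k(\mathbb B)$ for each $k$.*

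*3. Some $n$ brackets of the $Y_i$, of bounded length, have a determinant at $0$ whose absolute value is at least $C^{-1}$.*

Two nearby points cannot in general be joined by a short trajectory. Our substitute is to steer both of them to a third point.

**Lemma 3.1.** *There is $\varepsilon\in(0,\frac12]$ with the following property. For each $x\in K$ and $s\in(0,\bar s]$ there are $u^1,\dots,u^n\in U$ and smooth functions $t_1,\dots,t_n:B(x,\varepsilon s)\to(0,s/n)$, satisfying $|f_it_k|\le C$, such that the point*
$$ye^{t_1(y)f_{u^1}}\cdots e^{t_n(y)f_{u^n}}$$
*is defined and is the same for all $y\in B(x,\varepsilon s)$.*

PROOF. Let $\mathcal Y$ be the closure of the set of $m$-tuples $(Y_i)$ given by (NSW), for uniform convergence of all derivatives on compact subsets of $\mathbb B$. Then $\mathcal Y$ is compact, each of its members satisfies the rank condition at $0$, and $|Y_u|\le C_0$ for $Y\in\mathcal Y$, $|u|\le1$, with a fixed $C_0$.

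Fix $Y^\circ\in\mathcal Y$. By (K), there are $u^k\in U$ such that $t\to0e^{t_1Y^\circ_{u^1}}\cdots e^{t_nY^\circ_{u^n}}$ has rank $n$ at some $t^\circ\in(0,1/n)^n$. We take $t^\circ$ so small that the corresponding arc stays in $\frac12\mathbb B$, and let $y^\circ$ be its endpoint. Apply the implicit function theorem, with $Y$ as a parameter, to the equation
$$ye^{t_1Y_{u^1}}\cdots e^{t_nY_{u^n}}=y^\circ\ .$$
We get $\rho\in(0,1)$ and a neighborhood of $Y^\circ$ such that, for $Y$ in this neighborhood, there is a smooth solution $\hat t(y)\in(0,1/n)^n$ on $|y|<\rho$, with uniformly bounded first derivatives. Finitely many such neighborhoods cover $\mathcal Y$. So $\rho$ and the bound can be chosen independently of $Y$.

Take $\varepsilon\le\frac12$ with $\varepsilon C_0<\rho$. A solution of $\dot x=f_u(x)$, $|u|\le1$, has speed at most $C_0/s$ in the chart $\Phi_{x,s}$. Hence $B(x,\varepsilon s)\subseteq\Phi_{x,s}(\rho\mathbb B)$. Put $t_k=s\,\hat t_k\circ\Phi_{x,s}^{-1}$. Then $f_it_k=(Y_i\hat t_k)\circ\Phi_{x,s}^{-1}$ is bounded, and the other properties are clear. $\square$

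For each $(x,s)$ we fix one such choice, and put
$$\Psi_{x,s}(z)=ze^{t_1(\pi z)F_{u^1}}\cdots e^{t_n(\pi z)F_{u^n}}\ .$$
This map is smooth on an open subset of $\pi^{-1}(B(x,\varepsilon s))$. By (H3), that subset contains all the reachable points over the ball. We call the trajectory from $z$ to $\Psi_{x,s}(z)$ a *steering arc*. Points with the same projection are steered by the same control, so (2.3) applies to them whenever their steering arcs lie in $\tilde K$.

We now show that $\Psi_{x,s}$ is an approximate first integral.

**Lemma 3.2.** *Let $\ell+bs\le\ell_*+1$. Let $\zeta:[0,T]\to R(\ell)$, $T\le1$, be a trajectory of the lifted system whose projection lies in $B(x,\varepsilon s)$. Then*
$$|\Psi_{x,s}(\zeta(T))-\Psi_{x,s}(\zeta(0))|\le C\mu(\ell+bs)\ .$$

PROOF. Let $z$ be a point of $\zeta$, and let $u\in U$. By the chain rule,
$$d\Psi_{x,s}(F_u(z))=V_0+\sum_{k=1}^n(f_ut_k)(\pi z)\,V_k\ .$$
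Here $V_0$ is obtained by transporting $F_u(z)$ along the whole steering arc, and $V_k$ by transporting $F_{u^k}$ from the end of the $k$-th piece. By (2.2), the steering arc lies in $R(\ell+bs)$. Since $|\theta(F_u)|\le\kappa$ for all $u\in U$, Lemma 2.1 gives $|\theta(V_k)|\le C\mu(\ell+bs)$ for $0\le k\le n$.

The map $\pi\circ\Psi_{x,s}$ is constant. So $d\Psi_{x,s}(F_u(z))$ is vertical, and equals its image under $\theta$. Its norm is therefore at most $C\mu(\ell+bs)$. The result follows by integrating along $\zeta$. $\square$

We also need a packing bound. *There is a number $D$ such that, if $x\in K$ and $8s\le\bar s$, then a subset of $K\cap B(x,3s)$ with mutual distances at least $\varepsilon s$ has at most $D$ points.* Indeed, the balls $B(y,\varepsilon s/2)$ about these points are disjoint and lie in $B(x,4s)$. Since $B(x,4s)\subseteq B(y,7s)$, the doubling inequality shows that each of them fills a fixed fraction of $B(x,4s)$.

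Now let $0<\ell\le\ell_*$, $0<r\le\frac12$, and $q\in K$. Put
$$\eta=\min\Big\{\frac{\varepsilon}{6b}\,,\ \frac{\varepsilon\bar s}{8(\ell_*+1)}\Big\}\ ,\qquad h_j=\eta r(1+\eta)^j\ .$$
Let $\nu\ge1$ be the least integer such that $r(1+\eta)^\nu-r\ge\ell$. Let $s_j=r(1+\eta)^j-r$ for $0\le j<\nu$, and let $s_\nu=\ell$. Then $s_0=0$, and
$$\nu\le C\log(1/r)\ ,\qquad 4h_j/\varepsilon\le\bar s\quad(0\le j\le\nu)\ ,\tag{3.1}$$
$$s_{j+1}-s_j\le h_j\le h_{j+1}\le2h_j\ ,\qquad 6bh_j/\varepsilon\le r+s_j\quad(0\le j<\nu)\ .\tag{3.2}$$
The last inequality is the reason for this choice of times. By (2.1), stopping a trajectory $s_j$ units of time early leaves at least $s_j$ of the allowed cost unspent. Up to $r$, this pays for the steering to be done at scale $h_j$.

Let $\mathcal N_0=\{q\}$. For $1\le j\le\nu$, let $\mathcal N_j$ be a maximal subset of $K$ with mutual distances at least $\varepsilon h_j$. An *itinerary* is a sequence $a=(a_0,\dots,a_\nu)$ with $a_j\in\mathcal N_j$. We associate to it the set
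$$W(a)=\big\{w:\ J(w)\le\ell\ ,\ \ d(x_w(s_j),a_j)<\varepsilon h_j\ \text{ for }0\le j\le\nu\big\}\ .$$
These sets are relatively open in $\{w:J(w)\le\ell\}$. By maximality of the $\mathcal N_j$, they cover all the controls of cost at most $\ell$ that steer $p$ into $B(q,\varepsilon h_0)$. Write $\Psi_0=\Psi_{q,h_0}$. This map does not depend on the itinerary.

**Proposition 3.3.** *There is $A>0$, independent of $\ell$, $r$ and $q$, such that at most $r^{-A}$ of the sets $W(a)$ are nonempty, and*
$$|\Psi_0(\bar zw)-\Psi_0(\bar zw')|\le r^{-A}\mu(\ell+r)\tag{3.3}$$
*whenever $w$ and $w'$ belong to the same $W(a)$.*

PROOF. If $W(a)\neq\emptyset$, then
$$d(a_j,a_{j+1})<\varepsilon h_j+h_j+\varepsilon h_{j+1}\le3h_{j+1}\ .$$
By the packing bound, there are at most $D$ choices of $a_{j+1}$ once $a_j$ is known. So at most $D^\nu$ of the sets are nonempty.

Now let $w,w'\in W(a)$, and put
$$y_j=\Psi_{a_j,h_j}(z_w(s_j))\ ,\qquad y_j'=\Psi_{a_j,h_j}(z_{w'}(s_j))\ ,\qquad\beta_j=|y_j-y_j'|\ .$$
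Then $\pi(y_j)=\pi(y_j')$. We have $\beta_\nu=0$, because $z_w(\ell)=z_{w'}(\ell)=\bar z$. The left side of (3.3) is $\beta_0$.

Fix $j<\nu$. The points $y_{j+1}$ and $y_j$ are linked by three trajectories:

1. the steering arc from $z_w(s_{j+1})$ to $y_{j+1}$, of duration at most $2h_j$;
2. the piece of the lift from $z_w(s_{j+1})$ to $z_w(s_j)$, of duration at most $h_j$;
3. the steering arc from $z_w(s_j)$ to $y_j$, of duration at most $h_j$.

Their projections lie in $B(a_j,4h_j)$. By (2.1) and (2.2), the three trajectories lie in $R(\ell')$, where $\ell'=\ell-s_j+2bh_j$.

Let $S=4h_j/\varepsilon$ and $\Psi=\Psi_{a_j,S}$. By (3.2),
$$\ell'+bS\le\ell-s_j+6bh_j/\varepsilon\le\ell+r\ .$$
So Lemma 3.2 applies to $\Psi$ and each of the three trajectories. The same holds with $w'$ in place of $w$. Therefore
$$|\Psi(y_j)-\Psi(y_{j+1})|+|\Psi(y_j')-\Psi(y_{j+1}')|\le C\mu(\ell+r)\ .$$
By (2.3),
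$$\beta_j\le C|\Psi(y_j)-\Psi(y_j')|\ ,\qquad|\Psi(y_{j+1})-\Psi(y'_{j+1})|\le C\beta_{j+1}\ .$$
Hence $\beta_j\le C(\beta_{j+1}+\mu(\ell+r))$, and so $\beta_0\le(C+1)^\nu\mu(\ell+r)$. By (3.1), both $D^\nu$ and $(C+1)^\nu$ are bounded by a fixed power of $1/r$. $\square$

## §4. Proof of Theorem 1.1.

We first use the itineraries to compare an arbitrary trajectory with a normal extremal. To obtain normality we penalize the endpoint, a device familiar from the proofs that the sub-Riemannian exponential map has dense image ([13], [1]).

**Proposition 4.1.** *If $0\le\ell_1\le\ell_*-1$ and $0<r\le\frac12$, then*
$$\delta(\ell_1)\le Cr^{-2A}\mu(\ell_1+2r)\ .\tag{4.1}$$

PROOF. Let $z=\bar zw_0$, with $J(w_0)\le\ell_1$. We use the construction of §3 with $q=\pi(z)$ and $\ell=\ell_1+r$. Then $w_0\in W(a^\circ)$ for some itinerary $a^\circ$. If $|v|\le\tau$, the distance from $w_0v$ to $w_0$ is at most $2\tau$. So, for all sufficiently small $\tau>0$, we have $b\tau<r$, $\tau<\varepsilon h_0$, and $w_0v\in W(a^\circ)$ whenever $|v|\le\tau$. Fix such a $\tau$.

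By (K), the set $\{qv:|v|\le\tau\}$ contains a closed coordinate ball $\Delta$, which we choose so that $p\notin\Delta$. Let
$$\mathcal T=\{w:J(w)\le\ell\ ,\ pw\in\Delta\}\ .$$
The nonempty sets $\mathcal T\cap W(a)$ form a finite open cover of $\mathcal T$. Let $\mathcal T^\circ$ be the union of those that can be joined to $\mathcal T\cap W(a^\circ)$ by a chain of members of the cover, each of which meets the next. The other members are disjoint from $\mathcal T^\circ$. So $\mathcal T^\circ$ is open and closed in $\mathcal T$.

Choose a continuous $\varphi:\Delta\to[0,+\infty]$ that is finite and smooth in the interior, equal to $+\infty$ on the boundary, and equal to $0$ at the center. Put $\hat J(w)=J(w)+\varphi(pw)$. By (C), $\hat J$ attains its minimum on $\mathcal T^\circ$ at some $w^*$. Comparing with a control $w_0v$ that ends at the center of $\Delta$, we get
$$\hat J(w^*)\le\ell_1+b\tau<\ell\ .$$
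In particular, $q^*=pw^*$ is interior to $\Delta$.

Suppose that $w$ is sufficiently close to $w^*$ and that $\hat J(w)<\hat J(w^*)$. Then $pw\in\Delta$ and $J(w)<\ell$. So $w\in\mathcal T$, and therefore $w\in\mathcal T^\circ$, which is a contradiction. Thus $w^*$ is a local minimizer of $\hat J$, with free terminal point and free terminal time. In particular it is locally optimal for its own endpoints.

The duration of $w^*$ is positive, since $q^*\ne p$. The Pontryagin Maximum Principle gives a nontrivial multiplier $(\lambda,\lambda_0)$, with $\lambda_0\ge0$, with vanishing minimized Hamiltonian, and with $\lambda(|w^*|)=\lambda_0\,d\varphi(q^*)$. The last condition excludes $\lambda_0=0$. So $w^*$ gives a normal extremal, and $z^*=\bar zw^*\in\Gamma_0$.

Pick $v$ such that $|v|\le\tau$ and $qv=q^*$. Then $w_0v\in\mathcal T\cap W(a^\circ)$. So $w_0v$ is joined to $w^*$ by a chain of at most $r^{-A}$ sets $W(a)$. By (3.3),
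$$|\Psi_0(zv)-\Psi_0(z^*)|\le r^{-2A}\mu(\ell+r)\ .$$
Both $zv$ and $z^*$ project to $q^*$. Hence (2.3) gives $|zv-z^*|\le Cr^{-2A}\mu(\ell+r)$. Since $|z-zv|\le C\tau$, we obtain
$$\operatorname{dist}(z,\Gamma)\le C\tau+Cr^{-2A}\mu(\ell+r)\ .$$
The constants do not depend on $\tau$, so we may let $\tau\to0$. $\square$

We now assume the hypothesis of Theorem 1.1 and prove (a). Fix an integer $k>2A$. For $0<r\le\frac12$ let
$$m_r=\sup\big\{e^{-\ell/r}\delta(\ell):0\le\ell\le\ell_*+1\big\}\ .$$
Lemma 2.2 gives
$$\mu(\ell)\le C_km_re^{\ell/r}\int_0^\infty s^{k-1}e^{-s/r}ds=C_k(k-1)!\,r^km_re^{\ell/r}\ .$$
Inserting this in (4.1), we find
$$e^{-\ell/r}\delta(\ell)\le Ce^2C_k(k-1)!\,r^{k-2A}m_r\ ,\qquad0\le\ell\le\ell_*-1\ .$$
For small $r$ the right side is at most $m_r/2$. The supremum that defines $m_r$ can then be taken over $\ell\ge\ell_*-1$ only, and so
$$m_r\le e^{-(\ell_*-1)/r}\delta(\ell_*+1)\ .$$
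For $\ell<\ell_*-1$ this yields
$$\delta(\ell)\le e^{-(\ell_*-1-\ell)/r}\delta(\ell_*+1)\ .$$
Letting $r\to0$, we get $\delta(\ell)=0$. Since $\ell_*$ was arbitrary, every reachable point lies in $\Gamma$. This proves (a).

To prove (b), let $pw=q$. The controls within distance $1$ of $w$ have bounded duration, so their costs are bounded by some $\ell>0$. Apply §3 with $\ell_*>\max(\ell,1)$ and $r=\frac12$. One of the sets $W(a)$ contains a neighborhood of $w$. By (a), all points of $\tilde K$ are flat, so $\mu=0$. Hence (3.3) gives $\Psi_0(\bar zw')=\Psi_0(\bar zw)$ for all $w'$ in this neighborhood. If in addition $pw'=q$, then (2.3) gives $\bar zw'=\bar zw$. The proof of Theorem 1.1 is complete. $\square$

## §5. Proof of Theorems 1.2 and 1.3.

We begin with a standard covering argument, of the kind used in [16].

**Lemma 5.1.** *Let $\pi:O\to M$ be a local diffeomorphism, with $O\neq\emptyset$ and $M$ connected. Let $F_i$ be complete vector fields on $O$, $\pi$-related to fields $f_i$ that satisfy the rank condition. Then $\pi$ is a covering map.*

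PROOF. The set $\pi(O)$ is invariant under the flows of the $f_i$. So it equals $M$ by Chow's theorem, and the $f_i$ are complete. Let $x\in M$. By (K), there is a product $P_t=e^{t_1f_{i_1}}\cdots e^{t_nf_{i_n}}$ such that $t\to xP_t$ has rank $n$ at some $t^\circ$. Then $t\to xP_tP_{t^\circ}^{-1}$ maps a small ball $B$ about $t^\circ$ diffeomorphically onto a neighborhood $V$ of $x$. Let $\tilde P_t$ be the corresponding product of flows of the $F_i$. The map $(z,t)\to z\tilde P_t\tilde P_{t^\circ}^{-1}$ is a bijective local diffeomorphism from $\pi^{-1}(x)\times B$ onto $\pi^{-1}(V)$. So $V$ is evenly covered. $\square$

**Proposition 5.2.** *Under the hypotheses of Theorem 1.1, suppose that the lifted system is complete, and that $F_{\bar u}$ is recurrent for some $\bar u$ in the relative interior of $U$. Then the orbit $O$ of the $F_i$ through $\bar z$ is contained in $\Gamma$, it is an $n$-dimensional integral manifold of $\mathrm{Lie}(F)$, and $\pi:O\to M$ is a covering map.*

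PROOF. By Theorem 1.1, $\Gamma$ is the closure of the reachable set. Let $\mathcal C$ be the set of $u\in\mathbb R^m$ such that $\Gamma$ is invariant under the forward flow of $F_u$. It contains $U$, and it is a convex cone by the Trotter product formula.

Let $z\in\Gamma$ and $t>0$. Choose $t_k\to+\infty$ such that $ze^{t_kF_{\bar u}}\to z$. Then
$$ze^{-tF_{\bar u}}=\lim_k ze^{(t_k-t)F_{\bar u}}\in\Gamma\ .$$
So $-\bar u\in\mathcal C$. Since $\bar u$ is relatively interior to $U$, it follows that $\mathcal C$ contains $\pm\bar u$ and $\pm(u-\bar u)$ for all $u\in U$. Hence $\mathcal C=\mathbb R^m$, and $O\subseteq\Gamma$.

By the orbit theorem [15], $O$ is an immersed submanifold to which the $F_i$ are tangent. All its points are flat, so $\mathrm{Lie}(F)$ defines on it an involutive distribution of constant rank $n$. The leaf through $\bar z$ is invariant under the flows of the $F_i$, and is therefore all of $O$. Thus $\pi:O\to M$ is a local diffeomorphism, and Lemma 5.1 applies. $\square$

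PROOF OF THEOREM 1.2. Clearly (i) implies (ii). Assume (ii), and take $Q=M\times M'$, $F_i=(f_i,f_i')$, $\bar z=(p,p')$, with $\pi$ the first projection. Then (ii) says that the points of $\Gamma_0$ are flat. By Proposition 5.2, the orbit of $\bar z$ covers $M$. Since $M$ is simply connected, this orbit is the graph of a smooth map $\Phi:M\to M'$, which takes $p$ to $p'$ and $f_i$ to $f_i'$. The rank condition on $M'$ shows that $\Phi$ is a local diffeomorphism. By Lemma 5.1 it is a covering map. As $M'$ is simply connected, $\Phi$ is a diffeomorphism. $\square$

We turn to sub-Riemannian manifolds. Every such structure can be presented by finitely many vector fields $f_i$, the norm of a horizontal vector being the least norm of a $u$ that produces it (see [2], Chapter 3). The *normal geodesics* are the projections of the trajectories of the Hamiltonian $H_*=\frac12\sum\langle\lambda,f_i\rangle^2$.

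A *connection* for a submersion $\pi:Q\to M$ is a smooth distribution $\mathcal H$ complementary to $\ker d\pi$. Its *curvature vanishes at $z$* if $[X,Y](z)\in\mathcal H_z$ for all sections $X,Y$ of $\mathcal H$. We let $F_i$ be the lift of $f_i$ to $\mathcal H$.

**Theorem 5.3.** *Let $M$ be a connected, complete, bracket-generating sub-Riemannian manifold, and let $\mathcal H$ be a connection for $\pi:Q\to M$ such that the system $(F_i)$ is complete. Suppose that the curvature of $\mathcal H$ vanishes along the lifts from $\bar z$ of all the normal geodesics that start at $p=\pi(\bar z)$. Then $\bar z$ lies on a connected $n$-dimensional integral manifold of $\mathcal H$ that covers $M$.*

PROOF. For $\xi\in T_p^*M$, let $\lambda(t,\xi)$ be the trajectory of $H_*$ that starts at $\xi$. By completeness it exists for all $t$. Let $z(t,\xi)$ be the lift of the corresponding geodesic. Put $Z(\xi)=z(1,\xi)$ and $\mathrm{Exp}=\pi\circ Z$.

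We first show, by Cartan's classical argument, that $dZ$ takes values in $\mathcal H$. Let $\omega$ be the projection onto $\ker d\pi$ along $\mathcal H$, regarded as an $N$-tuple of $1$-forms. Let $X=\partial z/\partial t$, and let $V$ be the derivative of $z$ with respect to $\xi$ in a fixed direction. Since $\omega(X)\equiv0$,
$$\frac{\partial}{\partial t}\omega(V)=d\omega(X,V)=d\omega(X,\omega(V))+d\omega(X,V-\omega(V))\ .$$
The last term is zero, because both arguments lie in $\mathcal H$ and the curvature vanishes. So $\omega(V)$ solves a homogeneous linear equation with zero initial value, and hence vanishes.

Next we show that the regular points of $\mathrm{Exp}$ are dense, by an argument close to that of [1]. Suppose they are not. Then, on some open set, $\mathrm{Exp}$ is a submersion with connected fibers onto a submanifold $S$ of dimension $k<n$. Since $H_*$ is quadratic in $\lambda$, its time-one flow pulls the Liouville form back to the Liouville form plus $dH_*$. This gives the Gauss identity
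$$\langle\lambda(1,\xi),d\,\mathrm{Exp}_\xi(\cdot)\rangle=d\big(H_*|_{T_p^*M}\big)_\xi\ .$$
It follows that $H_*=\varphi\circ\mathrm{Exp}$ on our open set, for a smooth function $\varphi$ on $S$, and that $\lambda(1,\xi)$ restricts to $d\varphi$ on $TS$.

For $x\in S$, the map $\xi\to\lambda(1,\xi)$ therefore immerses the fiber over $x$ into the affine space
$$\{\lambda\in T_x^*M:\lambda|_{T_xS}=d\varphi_x\}\ .$$
Both have dimension $n-k$, so the image is open in this affine space. Since $H_*$ is conserved by the flow, it is constant on the image. Hence the quadratic form $H_*$ vanishes on the annihilator of $T_xS$. This means that all the $f_i$ are tangent to $S$, which contradicts the rank condition.

Near a regular point $\xi$ of $\mathrm{Exp}$, the map $Z$ parametrizes an $n$-dimensional integral manifold of $\mathcal H$. So the inclusion
$$\mathrm{Lie}(F)(z)\subseteq\mathcal H_z\tag{5.1}$$
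holds at $z=Z(\xi)$. This is a closed condition. It therefore holds on the closure of the image of $Z$.

Now take $U$ to be the unit ball and $L\equiv1$. Along a normal extremal of this problem we have $u_i=-\langle\lambda,f_i\rangle$ and $|u|=1$. So the extremal is a normal geodesic, with covector $-\lambda$. Since $z(t,\xi)=Z(t\xi)$, the set $\Gamma_0$ lies in the image of $Z$. Thus (5.1) holds on $\Gamma$, and the points of $\Gamma$ are flat. Proposition 5.2 applies with $\bar u=0$. It gives an $n$-dimensional integral manifold $O\subseteq\Gamma$ of $\mathrm{Lie}(F)$ that covers $M$. By (5.1), $TO=\mathcal H$ along $O$. $\square$

PROOF OF THEOREM 1.3. Let $Q$ be the manifold of triples $(x,x',I)$, where $I:T_xM\to T_{x'}M'$ is a linear isomorphism that maps $\mathcal D_x$ isometrically onto $\mathcal D'_{x'}$. Let $\pi(x,x',I)=x$ and $\bar z=(p,p',I_0)$. The velocities of the curves along which $\dot x'=I\dot x$ and $I$ is parallel form a connection $\mathcal H$ for $\pi$. By Cartan's structure equations, its curvature vanishes at $(x,x',I)$ exactly when $I$ takes the torsion and curvature of $\nabla$ to those of $\nabla'$.

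The lifted system is complete. Indeed, for a bounded control, $x$ and $x'$ are horizontal curves with the same bounded speed. On a bounded time interval they stay in compact sets. The linear equations of parallel transport then bound $I$ and $I^{-1}$.

Theorem 5.3 gives an integral manifold of $\mathcal H$ through $\bar z$ that covers $M$. As $M$ is simply connected, it is the image of a smooth section $x\to(x,\Phi(x),I(x))$. Tangency to $\mathcal H$ means that $d\Phi=I$ and that $I$ is parallel along every curve. So $\Phi$ is a local isometry that preserves the connections, and $d\Phi_p=I_0$.

Finally, present the structure of $M'$ by vector fields $f_i'$. Their pullbacks by $\Phi$ are horizontal and have norm at most $1$, so they are complete. By Lemma 5.1, $\Phi$ is a covering map. Since $M'$ is simply connected, $\Phi$ is a diffeomorphism. $\square$
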